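# The Smallest Population That Can Cross a Wide Fitness Valley Without a Diversity Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crossover can carry a genetic algorithm (GA) across a wide fitness valley only if the population contains distant individuals. Storch and Wegener (2004) have shown that two individuals can cross a valley of linear width when duplicates are forbidden. We determine how many individuals are needed when nothing protects diversity. Consider the standard (μ+1)GA on $\{0,1\}^n$ with uniform crossover and any constant crossover probability in $(0,1)$, and let $\log^2 n\le w\le n/8000$. The smallest μ for which some function with a valley of width $w$ is optimized in polynomial expected time from every initial population is $\Theta(\log w)$. The lower bound holds for all fitness functions with such a valley. The upper bound comes from explicit real royal road functions on which every unary unbiased black-box algorithm needs $\Omega(3^w)$ expected evaluations. On these functions the population can split into two reproductively isolated species, which keep each other's frequencies stable while moving to a distance exponential in μ.

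## 1 Introduction and History

The classical argument for crossover is that different members of a population can discover different things, and that recombination can then reach a region which is inaccessible to mutation. Mitchell, Holland, and Forrest (1994) found that the original royal road functions do not confirm this picture. Jansen and Wegener (2001) confirmed it with their *real* royal road functions, using $n$ individuals. Storch and Wegener (2004) asked whether the population has to grow with $n$. They showed that two individuals are enough, and their last function has a valley of width $n/6$.

Both algorithms act against copies. The first does so when breaking ties, and the second rejects every duplicate. The argument of Storch and Wegener depends on this rule, since one individual has to wait in a local optimum while a worse one walks away from it. The rule protects the worse individual from copies of the better one. We ask their question for the algorithm without this protection. *How small can the population be if selection, mutation, and crossover alone have to create and preserve the diversity needed to cross a wide valley?*

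Earlier results suggest that it must be large. On a flat function, the equilibrium value of the average Hamming distance in the population is at most $\mu-1$, with or without uniform crossover (Lengler, Opris, and Sudholt (2023)). On $\mathrm{Jump}_k$, some diversity emerges by itself (Dang et al. (2018)) and lasts for a time exponential in μ (Doerr, Echarghaoui, Jamal, and Krejca (2023)). These analyses, however, guarantee only constant distances and save a factor of about $n$ on the time $n^k$. Larger distances have been obtained with competing offspring (Opris, Lengler, and Sudholt (2024)) or with a preference for distant parents (Opris and Antipov (2026)). The resulting bounds contain the factor $4^k$ and are polynomial only for $k=O(\log n)$. We know of no earlier proof that the standard GA crosses a valley of linear width in polynomial time, for any population size.

We show that the answer is logarithmic in the width $w$ of the valley. Section 2 describes the algorithm. In Section 3 we prove that $(\log w)/20$ individuals, started as copies of a point on the wrong side of any such valley, need expected time $\exp(\Omega(w^{2/3}))$ (Theorem 3). This is the easy direction. In Section 4 we define, for each constant crossover probability in $(0,1)$ and $\log^2n\le w\le n/8000$, a function with a valley of width $w$. It is hard for all unary unbiased algorithms, whatever their selection scheme and memory (Proposition 5). In Section 5 we prove that the standard GA with a suitable population size $\Theta(\log w)$ optimizes it in polynomial expected time from every initial population (Theorem 10).

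The difficulty is that two distant subpopulations tend to exclude each other. The smaller one wastes a larger share of its matings on the other one, and so it shrinks further. We show that a static fitness function can reverse this effect, even though all individuals involved have the same fitness.

Several ingredients are borrowed. Two changes which are harmless separately and lethal together form a Dobzhansky–Muller incompatibility (see Gavrilets (2004)). We realize them by a Hamming-type check with a nonlinear term, in the spirit of the codes of Vasil'ev (1962). The bound for mutation uses equitable partitions (see Godsil (1993)). Novak and Barton (2017) discuss the related biological question of when frequency-independent selection can maintain variation.

## 2 The Steady-State (μ+1)GA

The algorithm maximizes $f:\{0,1\}^n\to\mathbb R$. Its population is a multiset of μ search points, and $p$ is the crossover probability.

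```
(μ+1)GA
Initialization: Start with a population P of size μ.
Search: Choose x and y from P, independently and uniformly.
   – With probability p,   z := mutate(crossover(x,y))   (parents x, y).
   – With probability 1–p, z := mutate(x)                (parent x).
Selection: Add z to P. Delete one individual, chosen uniformly
   among those of lowest fitness.
```

Mutation flips each bit independently with probability $1/n$, so it flips nothing with probability at least $1/4$. Crossover is uniform: each bit is taken independently from a uniformly chosen parent. Step $t$ creates the offspring $z_t$ and turns $P_{t-1}$ into $P_t$. The optimization time is the number of steps until an optimum is created. We write $H$ for the Hamming distance and $\log$ for $\log_2$, and we assume that $n$ is sufficiently large.

**Definition 1.** *A function $f$ has a* valley of width $w\in\mathbb N$ *if some level set $\{x\mid f(x)\ge\vartheta\}$ is the union of two non-empty sets at Hamming distance at least $w$ from each other, one of which contains all global optima.*

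## 3 Small Populations Cannot Cross Wide Valleys

This section holds for all $p\in[0,1]$ and for every crossover operator that takes each bit from one of the parents. It uses a familiar takeover argument (compare the consolidated populations of Lengler (2020)).

**Lemma 2.** *For every $f$, every initial population, and every $t\ge w/6$, the probability that $H(z_t,y)\ge w$ for some $y\in P_{t-1}$ is at most*
$$\exp\bigl(-\lfloor w/(6\mu)\rfloor\,81^{-\mu}\bigr)+2^{-w}.$$
*If $P_0$ consists of copies of one point, this holds for all $t\ge1$.*

*Proof.* Mark a best member of an arbitrary population. Suppose that $i<\mu$ copies of it are marked and that no better point has been created. With probability at least $(i/\mu)^2/4$, the next offspring is a further copy, which we mark. An unmarked individual is then deleted with probability at least $(\mu-i)/(\mu+1)$. Hence after $\mu-1$ steps all members are equal with probability at least
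$$\Bigl(\frac{\mu!}{\mu^\mu}\Bigr)^3\Bigl(\frac{\mu}{\mu+1}\Bigr)^{\mu-1}4^{1-\mu}\ge(4e^3)^{-\mu}\ge81^{-\mu}.$$

Let $k=\lfloor w/6\rfloor$. The steps $t-k+1,\dots,t-1$ contain $\lfloor k/\mu\rfloor$ disjoint blocks of $\mu-1$ steps. The first term of the bound covers the event that no block ends with equal members. Otherwise, $z_t$ and the members of $P_{t-1}$ differ only at positions flipped by mutation in the last $k$ steps. The same is true if $t\le k$ and the members of $P_0$ are equal. At least $w$ flips occur in $k$ steps with probability at most $\binom{kn}{w}n^{-w}\le(e/6)^w\le2^{-w}$. □

**Theorem 3.** *Let $f$ have a valley of width $w\to\infty$ and let $\mu\le(\log w)/20$. For some initial population, the expected optimization time of the (μ+1)GA is $\exp(\Omega(w^{2/3}))$. This is superpolynomial if $w\ge\log^2n$.*

*Proof.* Start with copies of a point in the part of the level set that contains no optimum. The population stays in this part until an offspring at distance at least $w$ from it is created. Since $81^\mu\le w^{0.32}$, Lemma 2 bounds the probability of such an offspring by $\exp(-\Omega(w^{2/3}))$ for each step. A union bound over the steps completes the proof. □

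## 4 Real Royal Roads for the (μ+1)GA and Uniform Crossover

Our function has a plateau $S$ and a distant target $T$. A search point consists of *groups* and *control blocks*. The groups allow two species to move on $S$ in different directions, and the hybrids of two species that have moved far lie in $T$. The control blocks divide $S$ into three types and determine their birth rates. Types $A$ and $J$ form the first species, and type $B$ forms the second.

From now on $p\in(0,1)$ is a constant and $\log^2n\le w\le n/8000$. Let $K$ be a sufficiently large even constant, depending only on $p$. Put
$$N:=500w,\qquad g:=\lfloor n/(16N)\rfloor,\qquad m:=4\lfloor n/(40K)\rfloor,\qquad\beta:=m/n .$$
Then $n/(32N)\le g\le n/(16N)$ and $1/(20K)\le\beta\le1/(10K)$.

**The groups.** Group $i\in\{1,\dots,N\}$ consists of eight *segments* $X_{i,\alpha},Y_{i,\alpha}$ of $g$ positions each, where α ranges over the field $\mathbb F_4$. Let $G$ be the set of all these $8Ng\le n/2$ positions. For a search point $x$, let $\xi_{i,\alpha},\eta_{i,\alpha}\in\mathbb F_2\subset\mathbb F_4$ be its parities on $X_{i,\alpha}$ and $Y_{i,\alpha}$. Define
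$$\xi_i:=\sum_\alpha\xi_{i,\alpha},\qquad\eta_i:=\sum_\alpha\eta_{i,\alpha},\qquad s_i:=\xi_i\eta_i+\sum_\alpha\alpha(\xi_{i,\alpha}+\eta_{i,\alpha}).$$
Write $\xi(x)=(\xi_1,\dots,\xi_N)$ and $\eta(x)=(\eta_1,\dots,\eta_N)$. Group $i$ is *defective* if $s_i\ne0$, and $d(x)$ is the number of defective groups. The definition gives two rules.

- **(G1)** Flipping a bit in $X_{i,\alpha}$ flips $\xi_i$ and adds $\alpha+\eta_i$ to $s_i$. Flipping a bit in $Y_{i,\alpha}$ flips $\eta_i$ and adds $\alpha+\xi_i$ to $s_i$.
- **(G2)** Changing the parities of $X_{i,\eta_i}$ and $Y_{i,\xi_i}$ simultaneously by $e_1,e_2\in\mathbb F_2$ adds $e_1e_2$ to $s_i$.

**The control blocks.** Outside $G$, choose disjoint blocks $U_1,\dots,U_K,V$ of size $m$ and $W$ of size $2m$. All remaining positions are ignored. Let $W_A:=\emptyset$. The sets $W_B,W_J\subseteq W$ are fixed below. For $\tau\in\{A,B,J\}$, the *label* $\lambda_\tau(x)\in\{0,1\}^K$ lists the parities of $x$ on $U_1\cup W_\tau,U_2,\dots,U_K$.

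Let $\mathcal H_k\subseteq\{0,1\}^k$ be the shortened Hamming code. A word belongs to it if the bitwise XOR of the indices of its ones is zero, where positions are numbered $1,\dots,k$. This code is linear and has minimum distance at least 3.

**The function.** Let $x_V$ be the restriction of $x$ to $V$, and define
$$\begin{aligned}
S_A&:=\{x\mid d(x)=0,\ \eta(x)\in\mathcal H_N,\ \lambda_A(x)=0^K,\ x_V\in\mathcal H_m\},\\
S_J&:=\{x\mid d(x)=0,\ \eta(x)\in\mathcal H_N,\ \lambda_J(x)=1^K\},\\
S_B&:=\{x\mid d(x)=0,\ \xi(x)\in\mathcal H_N,\ \lambda_B(x)=0^{K/2}1^{K/2}\},\\
T&:=\{x\mid d(x)\ge w,\ s_i\in\{0,1\}\text{ for all }i\}.
\end{aligned}$$
These sets are disjoint. With $S:=S_A\cup S_J\cup S_B$, let
$$\mathrm R_{n,w}(x):=\begin{cases}N+2&\text{if }x\in T,\\ N+1&\text{if }x\in S,\\ N-d(x)&\text{otherwise.}\end{cases}$$
The points of fitness at least $N$ are those with $d=0$ and those of $T$. A flip affects at most one group, so $\mathrm R_{n,w}$ has a valley of width $w$.

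Let $F$ be the function obtained by omitting the first case of the definition. Every algorithm behaves identically on $F$ and $\mathrm R_{n,w}$ until it creates a point of $T$. *We therefore always analyse runs on $F$ and ask when they create a point of $T$.*

It remains to choose $W_B$ and $W_J$. Mutation preserves the parity of $k$ bits with probability $u_k:=(1+(1-2/n)^k)/2$. Let $\kappa:=(1-1/n)^{7Ng}\ge9/16$ and $\rho_0:=(1-p)\kappa u_m^{K-1}\ge(1-p)/2$. Put
$$\sigma:=p\kappa2^{-K},\qquad\rho_A:=\rho_0u_m(1-1/n)^m,\qquad\rho_\tau:=\rho_0u_{m+|W_\tau|}\quad(\tau\in\{B,J\}).$$
We have $\rho_A=\rho_0(1-2\beta+O(\beta^2))$. As $|W_\tau|$ grows from $0$ to $2m$, the value $\rho_\tau$ falls from $\rho_0(1-\beta+O(\beta^2))$ to $\rho_0(1-3\beta+O(\beta^2))$ in steps of at most $1/n$. Since $\sigma/\beta\to0$ as $K\to\infty$, we can choose the two sets such that
$$\rho_A=\rho_J+\tfrac{26}{25}\sigma+O(1/n),\qquad\rho_B=\rho_J+\tfrac{31}{25}\sigma+O(1/n).\tag{1}$$

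We use codes because a codeword is always nearby, while random changes rarely lead from one codeword to another.

**Lemma 4.** *Let $k\ge2^K$ be divisible by 4.*

*(a) Every word has distance at most 2 from $\mathcal H_k$.*

*(b) Let $I=\emptyset$ or $I=\{1,2,4,\dots,2^{K-1}\}$. If the distribution of a random word is invariant under all permutations of the positions outside $I$, then it is a non-zero codeword with probability at most $2/(k-|I|)$.*

*Proof.* (a) A non-zero XOR of indices is either an index itself, or the XOR of the largest power of two in $\{1,\dots,k\}$ with a smaller index.

(b) Let $k'=k-|I|$. Condition on the bits in $I$ and on the number $j$ of ones outside $I$. If $j=0$, the word is not a non-zero codeword. If $j=k'$, it is not a codeword, since $1\oplus2\oplus\dots\oplus k=k\ge2^K$. Otherwise, let $c$ be the number of codewords among the $\binom{k'}j$ equally likely words. Distinct codewords have no common neighbour, so $cj\le\binom{k'}{j-1}$ and $c(k'-j)\le\binom{k'}{j+1}$. Thus $c/\binom{k'}j\le\min\{1/(k'-j+1),1/(j+1)\}\le2/k'$. □

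A *unary unbiased* algorithm (Lehre and Witt (2012)) either samples a uniform point or flips $r$ uniformly chosen bits of an earlier point. It may choose $r$ and the earlier point at random, based on all previous choices and fitness values. Doerr, Doerr, and Yang (2020) show that this description covers all unbiased mutation operators.

**Proposition 5.** *Every unary unbiased algorithm optimizes $\mathrm R_{n,w}$ within $t$ evaluations with probability at most $t\,3^{-w}$.*

*Proof.* Put two points into the same *cell* if they agree outside $G$ and have the same $\xi$, the same $\eta$, and the same set of defective groups. Then $F$ is constant on each cell.

By (G1), the $4g$ single flips in the $X$-segments of group $i$ give each of the four values of $s_i$ exactly $g$ times. The same holds for the $Y$-segments. Hence the number of neighbours that $x$ has in a given cell depends only on the cell of $x$. The distance matrices $D_r$ of the hypercube satisfy $D_1D_r=(r+1)D_{r+1}+(n-r+1)D_{r-1}$, so they are polynomials in $D_1$. Therefore the number of points of a given cell at distance $r$ from $x$ also depends only on the cell of $x$.

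We claim that, given the algorithm's choices and the cells of all points created so far, each of these points is uniformly distributed in its cell. Consider the next mutation. The distribution of the offspring's cell depends only on $r$ and on the parent's cell. Revealing it therefore does not change the distributions of the earlier points. Moreover, the probability that the offspring equals $y$ is proportional to the number of points of the parent's cell at distance $r$ from $y$. This number depends only on the cell of $y$. Uniform samples also preserve the claim, which thus follows by induction.

Flipping one fixed bit in $X_{i,0}$ and one in $X_{i,\alpha}$, $\alpha\ne0$, is a bijection that preserves $\xi$ and $\eta$ and adds α to $s_i$. So within a cell the values $s_i$ of the defective groups are independent and uniform on $\mathbb F_4\setminus\{0\}$. At most a fraction $3^{-w}$ of any cell lies in $T$, and a union bound finishes the proof. □

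## 5 The Analysis of the (μ+1)GA

Throughout this section $C\log w\le\mu\le\sqrt n$ for a sufficiently large constant $C$. Unless stated otherwise, hidden constants may depend on $p$ and $K$.

A *base point* is a point $o\in S_A$ with $\xi(o)\in\mathcal H_N$. Given $o$, let
$$X^\circ:=\bigcup_iX_{i,\eta_i(o)},\qquad Y^\circ:=\bigcup_iY_{i,\xi_i(o)},$$
and define the three *types*
$$\begin{aligned}
A&:=\{x\mid x=o\text{ on }G\setminus X^\circ\text{ and on }V,\ \lambda_A(x)=0^K\},\\
J&:=\{x\mid x=o\text{ on }G\setminus X^\circ,\ \lambda_J(x)=1^K\},\\
B&:=\{x\mid x=o\text{ on }G\setminus Y^\circ,\ \lambda_B(x)=0^{K/2}1^{K/2}\}.
\end{aligned}$$
By (G2), these are subsets of $S_A$, $S_J$, and $S_B$. The *species* are $A\cup J$ and $B$. The positions of $X^\circ$ are *free* for the first species, and those of $Y^\circ$ are free for the second. For each species, the other $7Ng$ positions of $G$ are *locked*. Let $I\subset V$ consist of the positions with numbers $1,2,4,\dots,2^{K-1}$ within $V$.

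A population is a *founder population* for $o$ if the following conditions hold.

- It has $\mu_A=\lfloor6\mu/25\rfloor$ members of type $A$, $\mu_B=\lfloor\mu/25\rfloor$ of type $B$, and $\mu_J=\mu-\mu_A-\mu_B$ of type $J$.
- All members equal $o$ on $G$.
- On $V$, the members of types $A$ and $B$ equal $o$, and those of type $J$ differ from $o$ exactly on $I$.
- Any two members differ on each block $U_h$.

**Lemma 6.** *If the population contains a point with $d=0$, then μ steps later it is a founder population for some base point with probability at least $n^{-O(1)}2^{-O(\mu)}$.*

*Proof.* We prescribe μ steps without crossover, each of which creates a founder and deletes an old individual.

The first step turns the given point into a base point $o$. By (G1) and Lemma 4(a), at most two flips bring $\xi$ into $\mathcal H_N$ without creating a defect. At most two further flips do the same for $\eta$. At most two flips in $V$ and one in each $U_h$ meet the remaining conditions.

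The next two steps mutate $o$ into founders of types $B$ and $J$. In each $U_h$ they flip one or two bits, as the label requires, so that the content of $U_h$ differs from that of all earlier founders. For type $J$ the positions of $I$ are flipped as well. The parent choices and mutations of these three steps have probability $n^{-O(1)}$.

Every later step chooses a founder of a type that is still needed. It flips exactly two bits in each $U_h$, again producing new contents, and nothing else. Such a mutation has probability at least $\frac14\bigl((\binom m2-\mu)/n^2\bigr)^K=\Omega(1)$. The parent choices have total probability at least $\prod_\tau\mu_\tau!/\mu^{\mu_\tau}=2^{-O(\mu)}$. Founders have the maximal value of $F$, so only old individuals are deleted with probability at least $\mu!/(\mu+1)^\mu=2^{-O(\mu)}$. □

Fix a base point $o$ and a founder population $P_0$. An offspring is *regular* if it and all its parents belong to one species. The *censored GA* starts in $P_0$ and works like the GA, except that it discards every offspring that is not regular. After a regular offspring, it deletes a uniformly chosen one of the $\mu+1$ individuals, since they all lie in $S$. The next three lemmas concern the censored GA.

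**Lemma 7.** *There is a constant $c>0$ such that, with probability at least $1-O(t^2e^{-c\mu})$, the fraction of members of type $B$ lies in $[1/50,1/2]$ in all of $P_0,\dots,P_t$.*

*Proof.* In Steps 1–4, hidden constants depend on $p$ but not on $K$. We choose $K$ first and then let $n$, and with it μ, be large.

Let $a,b,j$ be the fractions of the three types. Let $Q_h$ be the probability that two independent uniformly chosen members agree on $U_h$. Let $v(x):=H(x_V,o_V)$, and let $M:=\frac1\mu\sum2^{-v(x)}$, where the sum runs over the members of type $J$. Put $\theta:=2^{-2K/3}$. A population is *safe* if
$$L(a,b)\le\delta,\qquad Q_h\le\theta^2\ \ (1\le h\le K),\qquad M\le\theta.$$
The function $L$ and the absolute constant δ are defined in Step 2. In Steps 1–4 the current population is safe, and $\Delta$ denotes the change in one step.

*Step 1: birth rates.* Let $r_\tau$ be the probability of a regular offspring of type τ.

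A step without crossover, given a parent of type τ, contributes probability exactly $\rho_\tau$ for an offspring of the same type. Indeed, it must flip no locked bit and preserve the label, and for type $A$ it must also leave $V$ unchanged. A change between $A$ and $J$ requires a flip in each of $U_2,\dots,U_K$. This has probability at most $\beta^{K-1}=O(\sigma/K)$.

Now consider crossover. The parents agree on some $U_h$ with probability at most $K\theta^2=O(\sigma/K)$. If they differ on every $U_h$, then each label of the offspring is uniform on $\{0,1\}^K$ and independent of the bits in $G\cup V$. If they also belong to one species, the locked bits stay intact with probability κ.

For types $J$ and $B$ there is no further condition. For type $A$ the offspring must equal $o$ on $V$. This has probability $1-O(1/K)$ for two parents of type $A$. It has probability at most $2^{-v(x)}$ if $x$ is a parent of type $J$, so such pairs contribute at most $2\sigma M=O(\sigma/K)$. Hence, up to errors $O(\sigma/K)$,
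$$r_A=\rho_Aa+\sigma a^2,\qquad r_B=\rho_Bb+\sigma b^2,\qquad r_J=\rho_Jj+\sigma(1-b)^2 .$$
By (1), the sum $r:=r_A+r_B+r_J$ equals $\rho_J+\sigma\Phi(a,b)+O(\sigma/K)$, where
$$\Phi(a,b):=\tfrac{26}{25}a+\tfrac{31}{25}b+a^2+b^2+(1-b)^2 .$$
We also note that a regular offspring is created by crossover with probability $O(\sigma)$.

*Step 2: the type frequencies.* We have $\mathrm E[\Delta a]=(r_A-ar)/(\mu+1)$, and likewise for $b$. Therefore
$$\mathrm E[\Delta(a,b)]=\frac{\sigma}{\mu+1}\bigl(\Gamma(a,b)+O(1/K)\bigr),\qquad\Gamma(a,b):=\Bigl(a\bigl(\tfrac{26}{25}+a-\Phi\bigr),\ b\bigl(\tfrac{31}{25}+b-\Phi\bigr)\Bigr).$$
At $(a,b)=(6/25,1/25)$ we have $\Phi=32/25$, and hence $\Gamma=0$. There $\partial_a\Phi=38/25$ and $\partial_b\Phi=-15/25$, so the Jacobian of Γ is
$$\frac1{625}\begin{pmatrix}-78&90\\-38&40\end{pmatrix}.$$
Its eigenvalues $(-19\pm\sqrt{61})/625$ are negative. The signs show the mechanism: a surplus of $B$ favours $B$, but it also increases $A$, and a surplus of $A$ pushes both down.

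By Lyapunov's theorem on stable matrices, there are a positive definite quadratic form $L$ in $(a-6/25,\,b-1/25)$ and absolute constants $\delta,c'>0$ such that $\nabla L\cdot\Gamma\le-c'L$ whenever $L\le\delta$. We take δ so small that $L\le\delta$ implies $b\in[1/50,1/2]$. If $L\ge\delta/2$, then
$$\mathrm E[\Delta L]\le\frac{\sigma}{\mu+1}\bigl(-c'\delta/2+O(1/K)\bigr)+O(\mu^{-2}).\tag2$$

*Step 3: the blocks $U_h$.* Let $q:=\mu^2Q_h$, and let $\nu(z)$ be the number of current members that agree with $z$ on $U_h$. Inserting $z$ increases $q$ by $2\nu(z)+1$. The following deletion decreases it by at least $2q/(\mu+1)-1$ in expectation. Thus
$$\mathrm E[\Delta q]\le2\,\mathrm E[\nu(z)\mathbf 1_{z\text{ regular}}]-\frac{2rq}{\mu+1}+2 .$$
We split the expectation on the right into three parts.

- *No crossover and no flip in $U_h$.* Given that a mutation preserves the type, it flips nothing in $U_h$ with probability at most $(1-1/n)^m/u_m\le1/(1+\binom m2n^{-2})=1-\Omega(K^{-2})$. For $h=1$ this uses $u_{m+k}\ge u_mu_k$. The average of ν over the population is $q/\mu$, so this part is at most $(\rho_J-\Omega(K^{-2})+O(\sigma))\,q/\mu$.
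- *No crossover and some flip in $U_h$.* Each particular content of $U_h$ arises in this way with probability at most $1/n$. This part is at most $\mu/n\le1$.
- *Crossover.* Since $\nu(z)\le\sqrt q$, this part is $O(\sigma)\sqrt q$.

Since $r=\rho_J+O(\sigma)$, we obtain for $Q_h\ge\theta^2/2$ that
$$\mathrm E[\Delta Q_h]\le\frac1\mu\bigl(-\Omega(\theta^2/K^2)+O(\sigma\theta)+O(1/\mu)\bigr).\tag3$$

*Step 4: the block $V$.* Whether a mutation of a point of type $J$ has type $J$ is independent of the flips in $V$. If the parent has value $v$, the expected value of $2^{-v(z)}$ is
$$2^{-v}(1+1/n)^v\bigl(1-1/(2n)\bigr)^{m-v}\le e^{-\beta/2}(1/2+1/n)^v\le e^{-\beta/2}2^{-v}+O(1/n).$$
All other regular births of type $J$ have total probability $O(\sigma)$. For $M\ge\theta/2$ this gives
$$\mathrm E[\Delta M]\le\frac{\rho_Je^{-\beta/2}M+O(\sigma)-rM}{\mu+1}\le\frac{-\Omega(\theta/K)+O(\sigma)}{\mu+1}.\tag4$$

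*Step 5: staying safe.* We have $\sigma=\Theta(2^{-K})$, so $K^2\sigma/\theta\to0$ as $K\to\infty$. We now fix $K$ so large that (2), (3), and (4) are all at most $-\zeta/\mu$ for a constant $\zeta>0$ and large $n$. The rest is a negative drift argument as in Hajek (1982).

Let $Z$ be one of the $K+2$ quantities $L,Q_1,\dots,Q_K,M$, and let $Z^*$ be its bound in the definition of safety. Each step changes $Z$ by $O(1/\mu)$. Initially $L=O(\mu^{-2})$, $Q_h=1/\mu$, and $M\le2^{-K}$, so $Z<Z^*/2$.

Suppose that an unsafe population occurs within $t$ steps. Then some $Z$ rises by at least $Z^*/4$ during an interval in which every step starts from a safe population with $Z\ge Z^*/2$. Fix $Z$ and an interval of $k$ steps. Apply Azuma's inequality to the increments $\Delta Z+\zeta/\mu$, stopped when this condition fails. The probability of the rise is at most
$$\exp\bigl(-\Omega(\mu^2(Z^*/4+\zeta k/\mu)^2/k)\bigr)\le e^{-c\mu},$$
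because $(Z^*/4+\zeta k/\mu)^2\ge Z^*\zeta k/\mu$. A union bound over the quantities and the at most $t^2$ intervals completes the proof. □

Next we show that the species move apart. Founders have *depth* $\ell=0$, and the depth of an offspring is one more than the smallest depth of a parent. The *pedigree* of a run records, for every step, the parents, whether the offspring was regular and if so its type, and the deleted individual. Let
$$\omega(k):=\tfrac12\bigl(1-e^{-\min\{k,8N\}/(64N)}\bigr).$$

**Lemma 8.** *(a) There are constants $\varepsilon,\gamma>0$ such that the expected fraction of members of $P_t$ with depth at most $\gamma t/\mu$ is at most $e^{-\varepsilon t/\mu}$.*

*(b) Condition on the pedigree of the first $t$ steps and on the choice of the parents of $z=z_{t+1}$. Then the bits of $z\oplus o$ in $G$ are independent, and they are identically distributed within each of $X^\circ$, $Y^\circ$, and $G\setminus(X^\circ\cup Y^\circ)$. If $x$ is a parent, then $z\oplus o$ has odd parity on any given segment that is free for $x$ with probability between $\omega(\ell(x))$ and $1/2$. All this remains true under the further condition that no bit is mutated in step $t+1$.*

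*Proof.* (a) Let $\varepsilon:=(1-p)/32$ and $\Psi_t:=\sum_{x\in P_t}\varepsilon^{\ell(x)}$. The offspring adds at most $2\varepsilon\Psi_t/\mu$ in expectation. An unchanged copy of a single parent is regular, so a regular offspring has probability at least $(1-p)/4$. Each member is therefore deleted with probability at least $4\varepsilon/\mu$. It follows that $\mathrm E[\Psi_t]\le\mu e^{-2\varepsilon t/\mu}$. Markov's inequality gives the claim with $\gamma:=\varepsilon/\ln(1/\varepsilon)$.

(b) Suppose that the parents of an offspring belong to one species. Then its regularity and its type do not depend on the free bits of that species. Hence the pedigree is independent of the crossover and mutation choices at the free positions in such steps. These choices are independent and identically distributed over the positions, and all members equal $o$ at their locked positions. This proves the first assertion.

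Follow a free bit of $x$ back to a founder, always moving to the parent that supplied it. Along a line of $k\ge\ell(x)$ births, the bit has been flipped an odd number of times with probability $(1-(1-2/n)^k)/2$. So it differs from $o$ with a probability $\pi\le1/2$. Since $8N\le n/2$,
$$\pi\ge\frac{\min\{\ell(x),8N\}}{2n},\qquad\text{and hence}\qquad g\pi\ge\frac{\min\{\ell(x),8N\}}{64N}.$$
The corresponding bit of $z$ differs from $o$ with a probability $\pi'\in[\pi/2,1/2]$, with or without mutation. The parity of the segment is odd with probability $(1-(1-2\pi')^g)/2$, which lies between $(1-e^{-g\pi})/2$ and $1/2$. □

For a population $P$, let $h(P)$ be the probability that the next offspring lies in $S$ and is not regular. Only such offspring are treated differently by the GA and the censored GA. Let $t^*:=\lceil8N\mu/\gamma\rceil$.

**Lemma 9.** *In the censored GA, $\mathrm E\bigl[\sum_{t<t^*}h(P_t)\bigr]=O(\mu)$.*

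*Proof.* It suffices to show that $\mathrm E[h(P_t)]=O(1/N)+O(e^{-\Omega(t/\mu)})$. Suppose that $z=z_{t+1}$ lies in $S_A\cup S_J$ and is not regular. One of the following cases occurs.

*Case 1. $\eta(z)\ne\eta(o)$.* Then $\eta(z)+\eta(o)$ is a non-zero word of $\mathcal H_N$. Under the conditioning of Lemma 8(b), the coordinates of this vector are independent and identically distributed. By Lemma 4(b), this case has probability at most $2/N$.

*Case 2. $\eta(z)=\eta(o)$, and some parent $x$ has type $B$.* By Lemma 8(b), the events $\eta_i(z)\ne\eta_i(o)$ are conditionally independent. Each has probability at least $\omega(\ell(x))$, since mutations in the three locked $Y$-segments only move this probability towards $1/2$. So none of them occurs with probability at most $\exp(-\Omega(\min\{\ell(x),N\}))$. By Lemma 8(a), some parent has depth at most $\gamma t/\mu$ with probability at most $2e^{-\varepsilon t/\mu}$. This case therefore has probability $O(e^{-\Omega(t/\mu)})+e^{-\Omega(N)}$.

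*Case 3. $\eta(z)=\eta(o)$, all parents lie in $A\cup J$, and mutation flips a locked bit.* If exactly one locked bit of group $i$ flips, then by (G1) either $\eta_i$ changes or the group becomes defective. Hence two locked bits of one group must flip. This has probability at most $N\binom{7g}2n^{-2}=O(1/N)$.

*Case 4. All parents lie in $A\cup J$, and no locked bit flips.* Since $z$ is not regular, we must have $z\in S_A$ and $z_V\ne o_V$. Thus $(z\oplus o)_V$ is a non-zero word of $\mathcal H_m$. The censored GA inspects $V$ only to test equality with $o_V$, and the founders equal $o$ on $V\setminus I$. So the unconditional distribution of $(z\oplus o)_V$ is invariant under permutations of $V\setminus I$. By Lemma 4(b), this case has probability $O(1/m)=O(1/N)$.

For $z\in S_B$, Cases 1–3 apply with $\xi$ in place of $\eta$ and with the species exchanged. Case 4 cannot occur, because such an offspring would be regular. □

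**Theorem 10.** *Let $p\in(0,1)$ be a constant. There is a constant $C$ such that, for $\log^2n\le w\le n/8000$ and $C\log w\le\mu\le\sqrt n$, the expected optimization time of the (μ+1)GA on $\mathrm R_{n,w}$ is at most $2^{O(\mu)}n^{O(1)}$ for every initial population. In particular, it is polynomial for $\mu=\lceil C\log w\rceil$.*

*Proof.* Let $\psi(P)$ be the probability that a step from $P$ creates a point of $T$. We first consider the censored GA. Since $t^*=O(\mu w)$, the failure probability in Lemma 7 at time $t^*$ is $o(1)$ if $C$ is large enough. By Lemma 8(a), all members of $P_{t^*}$ have depth at least $8N$ with probability $1-\mu e^{-\Omega(N)}=1-o(1)$. Both events are determined by the pedigree.

Fix a pedigree for which both hold. With probability at least $p/400$, the next step crosses one parent from each species and mutates no bit. The offspring then equals $o$ on $G\setminus(X^\circ\cup Y^\circ)$. By (G2), every $s_i$ is 0 or 1. By (G2) and Lemma 8(b), the events $s_i=1$ are independent, and each has probability at least $\omega(8N)^2>0.0034$. The expected number of defective groups exceeds $1.7w$, so by Chernoff bounds the offspring lies in $T$ with probability $1-e^{-\Omega(w)}$. Hence $\mathrm E[\psi(P_{t^*})]\ge p/500$.

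Let $\Sigma:=\sum_{t<t^*}h(P_t)$. By Lemma 9 and Markov's inequality, $\mathrm{Prob}(\Sigma>\Lambda\mu)\le p/1000$ for some constant Λ. Thus, in the censored GA,
$$\mathrm E\bigl[\psi(P_{t^*})\mathbf 1_{\Sigma\le\Lambda\mu}\bigr]\ge p/1000.\tag5$$

We now remove the censoring. Let $\Pi$ and $\Pi^\circ$ be the transition probabilities of the GA on $F$ and of the censored GA. Let $P$ be a population with all members in $A\cup J\cup B$. Both processes reject offspring outside $S$, and they treat regular offspring alike. Therefore
$$\Pi(P,P')\ge\Pi^\circ(P,P')\quad(P'\ne P),\qquad\Pi(P,P)\ge\Pi^\circ(P,P)-h(P).$$
By (G1), each member has $6Ng\ge3n/16$ single flips that create a defect. Hence $\Pi(P,P)\ge c_0:=(1-p)/15$, and
$$\Pi^\circ(P,P)\le\Pi(P,P)+h(P)\le\Pi(P,P)\,e^{h(P)/c_0}.$$
So the probability of any sequence $P_0,\dots,P_{t^*}$ under the GA is at least $e^{-\Sigma/c_0}$ times its probability under the censored GA. By (5), the GA started in a founder population creates a point of $T$ in step $t^*+1$ with probability at least $e^{-\Lambda\mu/c_0}p/1000=2^{-O(\mu)}$.

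Finally, consider an arbitrary initial population. By (G1), every defective group can be repaired by one flip. A point with $d=0$ therefore appears after $O(\mu nN)$ expected steps, and from then on the population always contains such a point. Divide the remaining run into phases of $\mu+t^*+1$ steps. By Lemma 6 and the previous paragraph, each phase creates a point of $T$ with probability at least $n^{-O(1)}2^{-O(\mu)}$, whatever happened before. The theorem follows. □

Theorems 3 and 10 and Proposition 5 together answer our question.

**Corollary 11.** *Let $p\in(0,1)$ be a constant and $\log^2n\le w\le n/8000$. The smallest population size with which the (μ+1)GA optimizes some function with a valley of width $w$ in polynomial expected time from every initial population is $\Theta(\log w)$. This order is attained on a function on which every unary unbiased algorithm needs $\Omega(3^w)$ expected evaluations.*

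## Conclusions

With a ban on duplicates, two individuals can cross a valley of linear width. Without any diversity mechanism, the smallest population that can do so in polynomial expected time has size $\Theta(\log n)$. On suitable functions, the distances available to crossover are thus exponential in the population size, whereas their equilibrium value on flat functions is at most linear. Crossover plays two parts in our construction. It supplies the frequency-dependent birth rates that keep both species alive, and it combines the species in the end.

The functions are artificial and are tuned to the crossover probability. The degree of the polynomial is large, because the two species are founded by a rare event. For the same reason, Theorem 10 gives a polynomial bound only for $\mu=O(\log n)$. It remains open whether one function can serve all polynomial population sizes above the threshold. The upper bound is also open for one-point crossover and for $p=1$.
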